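\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\EL}{\mathcal{EL}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\mms}{\textsc{MinModSat}}
\newcommand{\Block}{\mathsf{Block}}
\newcommand{\Letter}{\mathsf{Letter}}
\newcommand{\Any}{\mathsf{Any}}
\newcommand{\lab}{\mathsf{lab}}
\newcommand{\start}{{\triangleright}}
\newcommand{\walk}[2]{\xrightarrow{#2}_{#1}}

\title{Minimal Model Reasoning in $\EL$:\\ A Short Proof of Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model of a knowledge base is minimal if no nonempty set of its facts can be dropped without violating an axiom. Di Stefano, Mani\`ere, Ortiz and \v{S}imkus showed that, under the unique name assumption, concept satisfiability in minimal models is undecidable for the description logic $\EL$, even without $\top$. Their proof enforces a grid by a saturation argument. We give a short, self-contained proof of the same theorem that needs neither grids nor saturation. It reduces from the Post correspondence problem, using two fixed inclusions and one inclusion scheme. The ABox and the concept to be satisfied are fixed as well.
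\end{abstract}

\section{Introduction}

Many formalisms in \emph{Knowledge Representation}, circumscription \cite{McCarthy80} among them, restrict attention to \emph{minimal models}, so that a fact holds only when something calls for it. In \emph{Description Logics (DLs)}, even a knowledge base without negation can have many minimal models, because an existential restriction leaves the choice of its witness open.

\begin{example}
Take $\mathsf{Thesis}\sqsubseteq\exists\mathsf{advisor}.\mathsf{Professor}$ with the assertions $\mathsf{Thesis}(t)$ and $\mathsf{Dean}(d)$. The concept $\mathsf{Professor}\sqcap\mathsf{Retired}$ is empty in every minimal model, as nothing requires anyone to be retired. The concept $\mathsf{Professor}\sqcap\mathsf{Dean}$ is nonempty in a minimal model where $d$ is the advisor of $t$.
\end{example}

Di Stefano and \v{S}imkus proved that concept satisfiability in minimal models is undecidable in DLs with inverse roles and nominals \cite{DS24a,DS24b}. Di Stefano, Mani\`ere, Ortiz and \v{S}imkus then obtained the same for $\EL$ without $\top$, under the unique name assumption \cite[Theorem~1]{DMOS25}. Theirs is the only earlier proof of this theorem that we know. It reduces from the tiling of rectangles, and most of the work goes into enforcing a grid. This takes nine kinds of grid position, a guessed path to a marked cell, a gadget that keeps the alternatives of the guess apart, and a saturation (or \emph{flooding}) argument that quantifies over all guesses.

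This paper proves the theorem more simply, in two respects:
\begin{itemize}
\item The construction is smaller. Two fixed inclusions generate two paths, and a single inclusion scheme compares them. Only the instances of this scheme depend on the input.
\item Minimality is easier to check. Each role is generated by exactly one existential restriction, so it is functional in every minimal model. The comparison of the paths is an ordinary least fixpoint.
\end{itemize}

We keep three devices from \cite{DMOS25}: minimality limits the number of successors, an element chooses a label by pointing to an individual, and a concept propagated backwards certifies local checks. Matching the blocks and the letters of a Post solution separately is the double indexing that Neven, Schwentick and Vianu used for automata over infinite alphabets \cite{NSV04}. Expressing Post's problem as an intersection of two word relations goes back to Rabin and Scott \cite{RS59}. Related undecidability results are known for DLs with fixpoints and counting \cite{Bonatti03} and for two-variable logic with counting and two linear orders \cite{CW16}; the latter paper also uses acyclicity and unique neighbors to force a single chain. Our contribution is the observation that a recursive $\EL$ inclusion synchronizes two paths in a minimal model (Claim~\ref{claim:sync}). The only result that we use without proof is Post's theorem.

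\section{Preliminaries}

Let $\mathsf{N_C}$, $\mathsf{N_R}$ and $\mathsf{N_I}$ be disjoint countably infinite sets of \emph{concept}, \emph{role} and \emph{individual names}. The \emph{concepts} of $\EL$ are built from concept names and $\top$ using $C\sqcap D$ and $\exists r.C$, where $r\in\mathsf{N_R}$. A \emph{knowledge base (KB)} $\K=(\T,\A)$ consists of a finite set $\T$ of \emph{inclusions} $C\sqsubseteq D$, the \emph{TBox}, and a finite set $\A$ of \emph{assertions} $A(a)$ and $r(a,b)$, the \emph{ABox}.

An \emph{interpretation} $\I$ has a nonempty domain $\Delta^\I$. It maps concept names to subsets of $\Delta^\I$, role names to binary relations on $\Delta^\I$, and individual names to elements of $\Delta^\I$. We set $\top^\I=\Delta^\I$, $(C\sqcap D)^\I=C^\I\cap D^\I$ and
\[
(\exists r.C)^\I=\{d\mid (d,e)\in r^\I\text{ for some }e\in C^\I\}.
\]
It is a \emph{model} of $\K$ if $C^\I\subseteq D^\I$, $a^\I\in A^\I$ and $(a^\I,b^\I)\in r^\I$ for all $C\sqsubseteq D$, $A(a)$ and $r(a,b)$ in $\K$, respectively. As in \cite{DMOS25}, we adopt the \emph{unique name assumption (UNA)}: distinct individual names denote distinct elements. We therefore write $a$ for $a^\I$.

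\begin{definition}
We write $\J\subseteq\I$ if $\J$ and $\I$ have the same domain, agree on individual names, and satisfy $S^\J\subseteq S^\I$ for all $S\in\mathsf{N_C}\cup\mathsf{N_R}$. A model $\I$ of $\K$ is \emph{minimal} if the only model $\J\subseteq\I$ of $\K$ is $\I$ itself.
\end{definition}

The problem \mms{} asks, given a KB $\K$ and a concept $C$, whether $C^\I\neq\emptyset$ for some minimal model $\I$ of $\K$. Models may be finite or infinite. The UNA matters here: without it, \mms{} in $\EL$ is decidable in polynomial time \cite{DMOS25}.

\section{Undecidability of \mms}

We begin with a small example of the mechanism behind the reduction.

\begin{example}\label{ex:warmup}
Consider the assertions $P(a)$, $Q(a)$, $X(a)$ and the inclusions
\[
P\sqsubseteq\exists p.P\qquad Q\sqsubseteq\exists q.Q\qquad \exists p.X\sqcap\exists q.X\sqsubseteq X.
\]
Take a minimal model in which $p$ is the cycle $a\to d\to e\to a$. If $q$ is the same cycle, then $X$ spreads from $a$ to $e$ and then to $d$. If $q$ is the cycle $a\to e\to d\to a$, then $d$ and $e$ wait for each other, and $X$ holds only at $a$. Thus $X$ tests whether the two cycles visit the same elements in the same order.
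\end{example}

We will run two such tests on one pair of cycles, each looking at only some of the elements.

\begin{theorem}\label{thm:main}
Under the UNA, \mms{} in $\EL$ is undecidable. This remains so if $\top$ is disallowed and both the ABox and the input concept are fixed.
\end{theorem}

An instance of the \emph{Post correspondence problem (PCP)} is a list $(u_1,v_1),\dots,(u_m,v_m)$ of pairs of nonempty words over $\{0,1\}$. A \emph{solution} is a sequence of indices $i_1,\dots,i_k$ with $k\geq1$ and $u_{i_1}\cdots u_{i_k}=v_{i_1}\cdots v_{i_k}$. It is undecidable whether an instance has a solution \cite{Post46}. Given an instance, we construct a KB $\K=(\T,\A)$ and a concept $C_0$.

\paragraph{Generating two paths.}
Let $\Gamma=\{0,1,\start,\#\}$. We call $0$ and $1$ \emph{letters}, and $\start$ and $\#$ \emph{separators}. The ABox uses five individuals, $a$ and $b_\sigma$ for $\sigma\in\Gamma$, and consists of
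\[
P(a),\quad Q(a),\quad \Block(a),\quad \Letter(a),\quad \lab(a,a),\quad \Any(a),\quad A_\sigma(b_\sigma)\ \text{ for }\sigma\in\Gamma.
\]
The first two inclusions of $\T$ are
\begin{equation}\label{eq:gen}
P\sqsubseteq\exists p.P\sqcap\exists\lab.\Any\qquad\qquad Q\sqsubseteq\exists q.Q.
\end{equation}

In an interpretation $\I$, an element \emph{has label} $\sigma$ if it belongs to $(\exists\lab.A_\sigma)^\I$. For $r\in\{p,q\}$ and $w=\sigma_1\cdots\sigma_n\in\Gamma^*$, we write $d\walk{r}{w}e$ if there is a walk $d=d_0,\dots,d_n=e$ along $r^\I$ in which $d_{j-1}$ has label $\sigma_j$ for $1\leq j\leq n$. Note that no label is read at the last element. Define $\EL$ concepts $\langle w\rangle_r C$ by
\[
\langle\varepsilon\rangle_r C:=C\qquad\qquad
\langle\sigma w\rangle_r C:=\exists\lab.A_\sigma\sqcap\exists r.(\langle w\rangle_r C).
\]
Then $d\in(\langle w\rangle_r C)^\I$ iff $d\walk{r}{w}e$ for some $e\in C^\I$.

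\paragraph{Comparing the paths.}
For a solution $i_1,\dots,i_k$, the roles $p$ and $q$ are meant to spell
\begin{equation}\label{eq:words}
\start u_{i_1}\#u_{i_2}\cdots\#u_{i_k}
\qquad\text{and}\qquad
\start v_{i_1}\#v_{i_2}\cdots\#v_{i_k}.
\end{equation}
We compare these words once block by block, and once letter by letter while skipping $\#$. The steps of the two comparisons are
\begin{align*}
R_\Block&:=\{(\sigma u_i,\sigma v_i)\mid \sigma\in\{\start,\#\},\ 1\leq i\leq m\},\\
R_\Letter&:=\{(\sigma x,\sigma y)\mid \sigma\in\{\start,0,1\},\ x,y\in\{\varepsilon,\#\}\}.
\end{align*}
From now on, $X$ ranges over $\{\Block,\Letter\}$. The remaining inclusions of $\T$ are
\begin{equation}\label{eq:sync}
\langle\alpha\rangle_p X\sqcap\langle\beta\rangle_q X\sqsubseteq X
\qquad\text{for each $X$ and each }(\alpha,\beta)\in R_X.
\end{equation}
Finally, let $C_0:=\Block\sqcap\Letter\sqcap\exists\lab.A_\start$. This is the whole construction. It does not use $\top$, and neither $\A$ nor $C_0$ depends on the instance.

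In both sets $R_X$, the symbols allowed for $\sigma$ occur only at the beginning of a word. Hence:
\begin{equation}\label{eq:suffix}
\text{no word occurring in $R_X$ is a proper suffix of a word occurring in $R_X$.}\tag{$*$}
\end{equation}

We first describe the labels and roles in a minimal model.

\begin{claim}\label{claim:shape}
Let $\I$ be a minimal model of $\K$ and let $r\in\{p,q\}$.
\begin{enumerate}
\item Every element has at most one label, and $a$ has none.
\item Every element has at most one $r$-successor.
\item If $a$ has an $r$-predecessor, then every element has at most one $r$-predecessor.
\end{enumerate}
\end{claim}

\begin{proof}
For each $d\in P^\I$, choose a $p$-successor $f(d)\in P^\I$ and a $\lab$-successor $\ell(d)\in\Any^\I$, taking $\ell(a)=a$. For each $d\in Q^\I$, choose a $q$-successor $g(d)\in Q^\I$. Define $\J\subseteq\I$ by
\begin{align*}
P^\J&=\{f^j(a)\mid j\geq0\}, & p^\J&=\{(d,f(d))\mid d\in P^\J\},\\
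Q^\J&=\{g^j(a)\mid j\geq0\}, & q^\J&=\{(d,g(d))\mid d\in Q^\J\},\\
A_\sigma^\J&=\{b_\sigma\}\ \text{ for }\sigma\in\Gamma, & \lab^\J&=\{(d,\ell(d))\mid d\in P^\J\},
\end{align*}
leaving all other names unchanged. By construction, $\J$ satisfies $\A$ and \eqref{eq:gen}. It satisfies \eqref{eq:sync} because the left-hand sides can only shrink and the right-hand sides are unchanged. By minimality, $\J=\I$.

This gives Point~2. It also shows that $d$ has label $\sigma$ only if $\ell(d)=b_\sigma$, so Point~1 follows from the UNA. If $a$ has a $p$-predecessor, then $f^n(a)=a$ for some $n\geq1$. So $f^n$ is the identity on $P^\J$, and $f$ is injective on this set. The same argument applies to $q$ and $g$, which proves Point~3.
\end{proof}

We turn to the inclusions \eqref{eq:sync}. In an interpretation $\I$, call a set $Z\subseteq\Delta^\I$ \emph{$X$-closed} if it contains $a$ and every $d$ such that
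\[
d\walk{p}{\alpha}e\quad\text{and}\quad d\walk{q}{\beta}e'\qquad\text{for some }(\alpha,\beta)\in R_X\text{ and }e,e'\in Z.
\]
This notion depends only on the extensions of $p$, $q$, $\lab$ and the $A_\sigma$. The intersection of all $X$-closed sets is the least $X$-closed set. The axioms that mention $X$, namely $X(a)$ and the inclusions \eqref{eq:sync} for $X$, say exactly that $X^\I$ is $X$-closed. So \emph{in a minimal model, $X^\I$ is the least $X$-closed set}.

The key point is that the two endpoints $e$ and $e'$ can be taken to be equal. Let $R_X^*$ be the set of all pairs $(\alpha_1\cdots\alpha_k,\beta_1\cdots\beta_k)$ with $k\geq0$ and every $(\alpha_j,\beta_j)\in R_X$.

\begin{claim}\label{claim:sync}
Let $\I$ be a minimal model of $\K$. For every $d\in X^\I$, there is $(U,V)\in R_X^*$ such that $d\walk{p}{U}a$ and $d\walk{q}{V}a$.
\end{claim}

\begin{proof}
Say that $d$ is \emph{linked} to $e$ if $d\walk{p}{\alpha}e$ and $d\walk{q}{\beta}e$ for some $(\alpha,\beta)\in R_X$. Start with $e_0=a$, and keep choosing an element $e_{j+1}$ linked to $e_j$ for as long as there is one, possibly forever. By concatenating walks, every $e_j$ has the claimed property. Since $X^\I$ is the least $X$-closed set, it suffices to show that $Z=\{e_0,e_1,\dots\}$ is $X$-closed.

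Let $d\walk{p}{\alpha}e_s$ and $d\walk{q}{\beta}e_t$ with $(\alpha,\beta)\in R_X$. The indices $s$ and $t$ cannot both be the last index of the sequence, for then $d$ would be linked to its last element. By symmetry, assume that $e_{s+1}$ exists. Then $e_{s+1}\walk{p}{\alpha'}e_s$ for a word $\alpha'$ occurring in $R_X$.

As $e_1$ exists and the words in $R_X$ are nonempty, $a$ has a $p$-predecessor. By Claim~\ref{claim:shape}, $p$-predecessors and labels are therefore unique. Tracing the walks $d\walk{p}{\alpha}e_s$ and $e_{s+1}\walk{p}{\alpha'}e_s$ backwards, we see that one is a final segment of the other, and so one of $\alpha,\alpha'$ is a suffix of the other. By \eqref{eq:suffix}, $\alpha=\alpha'$. The walks thus coincide, and $d=e_{s+1}\in Z$.
\end{proof}

Theorem~\ref{thm:main} follows from our last claim.

\begin{claim}\label{claim:correct}
The PCP instance has a solution iff $C_0^\I\neq\emptyset$ for some minimal model $\I$ of $\K$.
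\end{claim}

\begin{proof}
$(\Leftarrow)$. Let $\I$ be a minimal model and $d\in C_0^\I$. By Claim~\ref{claim:shape}, successors and labels are unique, and a walk that spells a word cannot continue past the unlabeled element $a$. So there is at most one word $U$ with $d\walk{p}{U}a$, and at most one word $V$ with $d\walk{q}{V}a$. By Claim~\ref{claim:sync}, applied to $\Block$ and to $\Letter$, these words exist and
\[
(U,V)\in R_\Block^*\cap R_\Letter^*.
\]
Since $d$ has a label, $d\neq a$ and $U$ is nonempty. Now erase all separators from $U$ and $V$. As $(U,V)\in R_\Block^*$, the results are $u_{i_1}\cdots u_{i_k}$ and $v_{i_1}\cdots v_{i_k}$ for some $i_1,\dots,i_k$ with $k\geq1$. As $(U,V)\in R_\Letter^*$, the results are equal.

\smallskip\noindent
$(\Rightarrow)$. Let $i_1,\dots,i_k$ be a solution, and let $\sigma_1\cdots\sigma_n$ be the common word. Take fresh elements $c_1,\dots,c_k$ for the separators and $d_1,\dots,d_n$ for the letters. Assign the symbol $\start$ to $c_1$, the symbol $\#$ to the other $c_j$, and the symbol $\sigma_j$ to $d_j$. Each of the two words in \eqref{eq:words} orders these $k+n$ elements: read its $j$-th separator as $c_j$ and its $j$-th letter as $d_j$ (see Figure~\ref{fig:model}).

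The domain of $\I$ consists of the fresh elements and all individual names, each name denoting itself. We let:
\begin{itemize}
\item $P^\I=Q^\I=\{a,c_1,\dots,c_k,d_1,\dots,d_n\}$;
\item $p^\I$ be the cycle that leaves $a$, visits the fresh elements in the first order and returns to $a$, and $q^\I$ be the corresponding cycle for the second order;
\item $\lab^\I$ map $a$ to $a$, and each fresh element with symbol $\sigma$ to $b_\sigma$;
\item $\Any^\I$ be the range of $\lab^\I$, and $A_\sigma^\I=\{b_\sigma\}$ for $\sigma\in\Gamma$;
\item $X^\I$ be the least $X$-closed set, for $X\in\{\Block,\Letter\}$.
\end{itemize}
All other concept and role names are empty. Then $\I$ is a model of $\K$ that respects the UNA.

To see that $\I$ is minimal, let $\J\subseteq\I$ be a model of $\K$. The ABox forces $A_\sigma^\J=A_\sigma^\I$ and $a\in P^\J\cap Q^\J$. Each existential restriction in \eqref{eq:gen} has exactly one witness in $\I$ at each element of $P^\I=Q^\I$. Following the two cycles from $a$, we find that $\J$ agrees with $\I$ on $P$, $Q$, $p$, $q$, $\lab$ and $\Any$. So $\J$ and $\I$ have the same $X$-closed sets. Since $X^\J$ is one of them and $X^\I$ is the least, $X^\J=X^\I$. Thus $\J=\I$.

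It remains to show that $c_1\in C_0^\I$. Put $c_{k+1}=a$. For $1\leq j\leq k$, if $\sigma$ is the label of $c_j$, then
\[
c_j\walk{p}{\sigma u_{i_j}}c_{j+1}\qquad\text{and}\qquad c_j\walk{q}{\sigma v_{i_j}}c_{j+1}.
\]
Hence $\Block$ spreads from $a$ to $c_k,\dots,c_1$. Next, put $d_0=c_1$ and $d_{n+1}=a$, and let $0\leq j\leq n$. Since all $u_i$ and $v_i$ are nonempty, each cycle leads from $d_j$ to $d_{j+1}$ either directly or through a single element labeled $\#$. So if $\sigma$ is the label of $d_j$, then
\[
d_j\walk{p}{\sigma x}d_{j+1}\qquad\text{and}\qquad d_j\walk{q}{\sigma y}d_{j+1}\qquad\text{for some }x,y\in\{\varepsilon,\#\}.
\]
Hence $\Letter$ spreads from $a$ to $d_n,\dots,d_0=c_1$. As $c_1$ has label $\start$, we obtain $c_1\in C_0^\I$.
\end{proof}

\begin{figure}[ht]
\[
\begin{array}{ll}
p: & a\to\overset{\start}{c_1}\to\overset{0}{d_1}\to\overset{\#}{c_2}\to\overset{1}{d_2}\to\overset{1}{d_3}\to a\\[8pt]
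q: & a\to\overset{\start}{c_1}\to\overset{0}{d_1}\to\overset{1}{d_2}\to\overset{\#}{c_2}\to\overset{1}{d_3}\to a
\end{array}
\]
\caption{The two cycles for the solution $1,2$ of the instance $(0,01),(11,1)$, with labels shown above the elements. They agree on the order of the $c_j$ and on the order of the $d_j$, but interleave them differently.}
\label{fig:model}
\end{figure}

\section{Conclusion}

We have reproved that concept satisfiability in minimal models is undecidable for $\EL$ without $\top$, under the UNA. The proof rests on two effects of minimality. Each role consists of single edges leaving the elements generated from $a$, and recursive inclusions define least fixpoints. Together they allow two independent comparisons of the same pair of paths, which is enough to express Post's problem. The reduction uses three role names, nine concept names and five individuals, and only its two fixed inclusions have an existential restriction on the right-hand side.

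\end{document}
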